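# Repair-based degrees of multi-valued dependence: Limits of approximate Bayesian networks and a dichotomy for full dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Bayesian networks are known to be sound for degrees of dependence with generalized semi-graphoid properties. For multi-valued dependencies in a table without duplicate rows, a natural degree is the number of rows that must be deleted or inserted to make a statement true. We ask whether cheap repairs of the separate statements of a network guarantee one cheap repair of them all. For the *full* statements, which involve all attributes, we show that this holds exactly when the moral graph is chordal. In that case the common repair costs at most twice the sum of the separate costs along a join tree, and no factor below 1/ln 2 works for all such graphs. For every other network, there are arbitrarily large tables in which each full statement of the network holds after deleting at most one row, while their common repair costs more than 1/31 of the table's size. In a second construction, the relative costs are arbitrarily close to 0 and 1, respectively. Further examples show that the positive result fails if the usual recursive basis supplies the premises, or if only deletions or only insertions are allowed.

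*Keywords:* Approximate independence; Bayesian networks; Multi-valued dependencies; Data repair; Chordal graphs

## 1. Introduction

Conditional independence (CI) can be interpreted in terms of probabilities, or only in terms of which combinations of values occur in data. The second interpretation gives the embedded multi-valued dependencies (EMVDs) of database theory [3]. Both obey the semi-graphoid rules, so both can be represented by directed acyclic graphs (DAGs) and *d*-separation [12].

Since exact CI is rare in data, one also needs degrees of dependence. Ślęzak [13] proved that *d*-separation remains sound for degrees with generalized semi-graphoid properties: a bound on the inconsistency of a DAG with data bounds the degree of each statement it represents. For conditional mutual information, approximate implication was studied further by Kenig and Suciu [7] and by Kenig [5].

Mutual information does not measure EMVDs in general, as it may be positive when an EMVD holds [7]. A direct alternative is to count the rows that have to be changed. This idea is used in the deletion error of Kivinen and Mannila [9] and in the approximate dependency logic of Durand et al. [2]. We investigate how far the framework of [13] extends to such *repair-based* degrees.

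Here the natural inconsistency of a network is the cost of making all its statements true at once. It obviously bounds the cost of each statement. The question is whether it can in turn be controlled by the costs of individual statements, as it can for entropy.

The closest work concerns acyclic database schemes. Beeri et al. [1] characterized them by the equivalence of their join dependencies to sets of full multi-valued dependencies. Kenig et al. [6] bounded the entropy-based error of such a scheme by the sum of the errors along its join tree, and Kenig and Weinberger [8] related that error to the number of spurious rows. For non-chordal graphs, it is known that the separation statements need not imply factorization [4,11]. Our lower bounds are of a different kind: our tables are close to each separation statement but far from the conjunction of those same statements. We know of no earlier bounds of this type.

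The main result (Theorem 4) is a dichotomy for the full statements of a DAG. If the moral graph is chordal, the loss in passing from separate repairs to a common one does not depend on the table. Otherwise it can be proportional to the number of rows, which is the largest possible order.

Section 2 introduces the degrees. Section 3 treats chordal graphs. Section 4 gives two constructions for the four-cycle, and Section 5 transfers them to networks. Section 6 shows the limits of the positive result, and Section 7 concludes.

## 2. Multi-valued dependencies and their repair-based degrees

Let $A$ be a set of $n$ attributes. A *table* is a finite set of rows over $A$, with values from an unrestricted domain. We write $r[X]$ and $R[X]$ for projections, $XY$ for $X\cup Y$, and $[k]$ for $\{1,\dots,k\}$.

**Definition 1.** A *statement* is a triple $(X;Y|Z)$ of disjoint subsets of $A$ with $X,Y\neq\emptyset$. A table $R$ *satisfies* it if, for all $r,r'\in R$ with $r[Z]=r'[Z]$, some row of $R$ agrees with $r$ on $XZ$ and with $r'$ on $YZ$. The statement is *full* if $XYZ=A$.

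The rows with a given value on $Z$ form a *section*. A full statement says that each section is a *rectangle*, that is, the product of a set of $X$-values and a set of $Y$-values.

**Definition 2.** For a nonempty table $R$ and a set $\Sigma$ of statements, put

$$\Delta(R,\Sigma)=\min\{|R\,\triangle\,T|:\ T\text{ satisfies }\Sigma\},\qquad \delta(R,\Sigma)=\Delta(R,\Sigma)/|R|,$$

where $\triangle$ is the symmetric difference. We omit the braces for a single statement.

The empty table satisfies every statement, so $0\le\delta\le1$. With the maximum of the empty set taken as $0$, it follows that

$$\Delta(R,\Sigma)\le |R|\cdot\max_{\sigma\in\Sigma}\Delta(R,\sigma).\tag{1}$$

For a DAG $D$ over $A$, let $\mathcal I(D)$ be the set of its *d*-separated statements and $\mathcal F(D)$ the set of the full ones. The *moral graph* $G$ of $D$ is obtained by joining any two parents of a common child and dropping directions. By the moralization criterion [10], a full statement $(X;Y|Z)$ belongs to $\mathcal F(D)$ if and only if no edge of $G$ joins $X$ to $Y$.

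A graph is *chordal* if it has no chordless cycle of length at least four. It then has at most $n$ maximal cliques, and they can be arranged in a *join tree*, in which the cliques containing any given attribute form a subtree [1,10]. Each tree edge $e$ defines a statement $\sigma_e=(X_e;Y_e|S_e)\in\mathcal F(D)$. Here $S_e$ is the intersection of the two cliques joined by $e$, and $X_e,Y_e$ are the remaining attributes on its two sides.

We call $D$ *perfect* if any two parents of a common child are adjacent. Its moral graph is then its skeleton, which is chordal [10].

## 3. Networks with chordal moral graphs

Let $\mathcal B$ be a family of sets covering $A$. A table is a *join over* $\mathcal B$ if membership of a row $r$ is a conjunction of conditions, each depending only on $r[B]$ for some $B\in\mathcal B$. The following lemma copies a best representative, in the spirit of Zykov's symmetrization [15].

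**Lemma 1.** *Let $Q$ satisfy a full statement $(X;Y|S)$, and let $T$ be a join over $\mathcal B$. Suppose that $XS\subseteq B\in\mathcal B$ and that $X$ meets no other member of $\mathcal B$. Replace $B$ by $B\setminus X$ and $XS$. Then some join $T'$ over the new family satisfies $|T'\triangle Q|\le|T\triangle Q|$.*

**Proof.** For $s\in Q[S]$, write the section of $Q$ at $s$ as $P_s\times Q_s$. For $x\in P_s$, let $T_{s,x}=\{y:(x,y,s)\in T\}$. Choose $x_s\in P_s$ minimizing $|T_{s,x}\triangle Q_s|$, and put

$$T'=\{(x,y,s):\ s\in Q[S],\ x\in P_s,\ (x_s,y,s)\in T\}.$$

Then

$$|T'\triangle Q|=\sum_s|P_s|\,|T_{s,x_s}\triangle Q_s|\le\sum_s\sum_{x\in P_s}|T_{s,x}\triangle Q_s|\le|T\triangle Q|.$$

The first two conditions defining $T'$ depend only on $XS$. The third is the conjunction defining $T$, with $x_s$ substituted for $x$. The substitution affects only the conditions on $B$. Since $S\subseteq B\setminus X$, these now depend only on $B\setminus X$. □

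**Theorem 1.** *Suppose that the moral graph of $D$ is chordal, and fix a join tree. For every nonempty table $R$,*

$$\Delta(R,\mathcal F(D))\le 2\sum_e\Delta(R,\sigma_e).\tag{2}$$

*If $D$ is perfect, the same bound holds for $\Delta(R,\mathcal I(D))$.*

**Proof.** Root the tree and cut its edges one at a time, in order of depth. At each stage, let $\mathcal B$ contain, for each component, the union of its cliques. We maintain a join $T$ over $\mathcal B$, starting with $T=R$ and $\mathcal B=\{A\}$.

Let $e$ be the next edge, with $X_e$ on the side away from the root. No edge below $e$ has been cut. Hence $X_eS_e$ lies in one member $B$, and $X_e$ meets no other member. Cutting $e$ replaces $B$ by $B\setminus X_e$ and $X_eS_e$. Apply Lemma 1 with a table $Q$ nearest to $R$ among those satisfying $\sigma_e$. We obtain

$$|T'\triangle R|\le|T\triangle Q|+|Q\triangle R|\le|T\triangle R|+2\Delta(R,\sigma_e).$$

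The final table is a join over the maximal cliques. It satisfies each $(X;Y|Z)\in\mathcal F(D)$, since every clique lies in $XZ$ or in $YZ$. This proves (2).

Now let $D$ be perfect and $(X;Y|Z)\in\mathcal I(D)$. A shortest path from $X$ to $Y$ in $G-Z$ would be chordless. It would therefore have no collider and would be *d*-connecting. So $Z$ separates $X$ from $Y$ in $G$. We can then enlarge $X$ and $Y$ to obtain a member of $\mathcal F(D)$, which implies $(X;Y|Z)$. □

For entropy, the corresponding inequality holds with factor 1 [6]. For repairs, it does not.

**Proposition 1.** *The factor 2 in (2) cannot be replaced by any constant smaller than $1/\ln2$, even for perfect DAGs.*

**Proof.** For $m\ge2$, take attributes $x_1,\dots,x_m,y_1,\dots,y_m$, with arrows $y_i\to x_i$ and $y_i\to y_j$ for $i<j$. The join tree is a star, with statements $\sigma_i=(x_i;A\setminus\{x_i,y_i\}|y_i)$.

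Let $h=\lceil2^{1/m}k\rceil$. Put into $R$ the $k^m$ rows with $y_1=\dots=y_m=0$ and $(x_1,\dots,x_m)\in[k]^m$. For each label $(i,j)\in[m]\times[k^m]$, add a group of $h$ rows in which $y_i=0$, $x_i\in[h]$, and every other attribute equals the label.

Extending the range of $x_i$ in the first $k^m$ rows to $[h]$ repairs $\sigma_i$. Hence $\Delta(R,\sigma_i)\le(h-k)k^{m-1}$.

Suppose that $T$ satisfies all the $\sigma_i$. Let $P_i$ be the set of values of $x_i$ occurring in $T$ with $y_i=0$. If some $P_i\ne[h]$, consider any group $(i,j)$. The values of $x_i$ that complete its other coordinates to a row of $T$ form either $\emptyset$ or $P_i$. Each $j$ thus contributes a row to $R\triangle T$, giving at least $k^m$ rows.

If all $P_i=[h]$, the section of $T$ at $y_1=\dots=y_m=0$ is either empty or $[h]^m$. Since $h^m\ge2k^m$, again $|R\triangle T|\ge k^m$.

The factor must therefore be at least $k/(m(h-k))$. As $k\to\infty$, this tends to $1/(m(2^{1/m}-1))$, which tends to $1/\ln2$ as $m\to\infty$. □

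## 4. Case study: the four-cycle

Consider attributes $a,b,c,d$, in this order around a cycle. Up to symmetry, its full separation statements are

$$\sigma=(a;c|bd),\qquad\tau=(b;d|ac).$$

### 4.1. One row can cost a constant fraction of the table

If a row is removed from a rectangle, a whole line through it must be removed to obtain a rectangle again. We link rectangles so that each such removal either is expensive or forces another one.

**Theorem 2.** *For every $k\ge1$, there are a table $R$ with $16k^2+6k+1$ rows and a row $t\in R$ such that $R$ satisfies $\sigma$, the table $R\setminus\{t\}$ satisfies $\tau$, and*

$$\Delta(R,\{\sigma,\tau\})\ge\tfrac34k^2>|R|/31.$$

**Proof.** Let $I=[k]$ and $I_0=I\cup\{0\}$. Take a copy $I'=\{i':i\in I\}$, symbols $*$ and $\dagger$, sets $L_i^1,L_i^2,L_i^3$ of size $k$ for $i\in I$, and a set $M$ of size $k^2$. All these values are new and distinct. Define

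$$
\begin{aligned}
B^0&=I_0\times\{0\}\times I_0\times\{0\},\\
B^1_i&=\{0\}\times(\{0\}\cup L^1_i)\times\{i\}\times\{0,i\},\\
B^2_i&=\{0,i'\}\times\{0\}\times(\{i\}\cup L^2_i)\times\{i\},\\
B^3_i&=\{i'\}\times(\{0\}\cup L^3_i)\times\{i\}\times\{i,*\},\\
B^4&=I'\times\{0\}\times I\times\{*\},\\
C&=\{0\}\times M\times\{0\}\times\{\dagger\}.
\end{aligned}
$$

Consecutive blocks of the sequence $B^0,B^1_i,B^2_i,B^3_i,B^4$ share the respective rows

$$u_i=(0,0,i,0),\quad v_i=(0,0,i,i),\quad w_i=(i',0,i,i),\quad z_i=(i',0,i,*).$$

Let $W=B^4\cup\bigcup_i(B^1_i\cup B^2_i\cup B^3_i)$. Obtain its mirror image $\overline W$ by exchanging the columns $a,c$ and renaming the nonzero values of $b,d$ by new symbols. Put

$$R=B^0\cup C\cup W\cup\overline W,\qquad t=(0,0,0,0).$$

Each of $W,\overline W$ adds $3k(2k+1)+k^2-k=7k^2+2k$ rows to the $(k+1)^2+k^2$ rows of $B^0\cup C$. This gives the stated size.

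*The separate statements.* The sections at $(b,d)=(0,0)$, $(0,i)$ and $(0,*)$ are $B^0$, $B^2_i$ and $B^4$. Apart from their mirror images, all other nonempty sections are single rows. So $R$ satisfies $\sigma$.

The sets $W$ and $\overline W$ share no value of $a$. The sections at $(a,c)=(0,0)$, $(0,i)$ and $(i',i)$ are $C\cup\{t\}$, $B^1_i$ and $B^3_i$. Apart from the mirror images of $B^1_i$ and $B^3_i$, all other nonempty sections are single rows. So $R\setminus\{t\}$ satisfies $\tau$.

*The common repair.* Let $T$ satisfy $\sigma$ and $\tau$. Suppose first that $t\in T$. For each $\mu\in M$, either $(0,\mu,0,\dagger)\in R\setminus T$, or $\tau$ gives $(0,\mu,0,0)\in T\setminus R$. Hence $|R\triangle T|\ge k^2$.

Now suppose that $t\notin T$. Then $T$ cannot contain both a row $u_i$ and a mirror row $(j,0,0,0)$, since $\sigma$ would produce $t$. By symmetry, assume that $T$ contains no $u_i$.

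Consider an index $i$ with $z_i\in T$. In the sequence $u_i,v_i,w_i,z_i$, some absent row is followed by a present one. There are three possibilities.

- If $u_i\notin T$ and $v_i\in T$, then $\tau$ excludes $(0,l,i,0)$ for all $l\in L^1_i$.
- If $v_i\notin T$ and $w_i\in T$, then $\sigma$ excludes $(0,0,l,i)$ for all $l\in L^2_i$.
- If $w_i\notin T$ and $z_i\in T$, then $\tau$ excludes $(i',l,i,i)$ for all $l\in L^3_i$.

In each case, an excluded row and the present row would together produce the absent one. Every such index therefore accounts for its own $k$ rows of $R\setminus T$, all outside $B^4$.

Let $p$ be the number of indices with $z_i\notin T$. By $\sigma$, the set $T\cap B^4$ is a rectangle $P\times Q\subseteq I'\times I$. For each of these indices, $i'\notin P$ or $i\notin Q$. Thus $|P|+|Q|\le2k-p$, and

$$|B^4\setminus T|\ge k^2-(k-p/2)^2\ge\tfrac34pk.$$

Altogether, $|R\setminus T|\ge(k-p)k+\frac34pk\ge\frac34k^2$. The last inequality of the theorem follows from $|R|\le23k^2$. □

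### 4.2. A common repair may be almost no better than discarding the table

**Theorem 3.** *For every prime $q$, there is a table $R$ with $q^{12}$ rows that satisfies $\tau$, and satisfies $\sigma$ after deleting a fraction $1/q$ of its rows, such that every table $T$ satisfying both statements obeys*

$$\frac{|T\cap R|}{|R|}\le\frac{1}{\sqrt q}\left(1+\sqrt{\frac{|T|}{|R|}}\right).\tag{3}$$

*In particular, $\delta(R,\{\sigma,\tau\})\ge1-3/\sqrt q$.*

**Proof.** Consider the $q^2$ points $p=(x,y)$ of $\mathbb F_q^2$ and the $q^2$ non-vertical lines $\ell$ with equations $y=\mu x+\nu$. We use a standard incidence estimate (cf. [14]). For any set $P$ of points and any set $L$ of such lines,

$$|\{(p,\ell)\in P\times L:p\in\ell\}|\ge|P||L|/q-q^{5/2}.\tag{4}$$

Indeed, for a uniformly random line, the events $p\in\ell$ have probability $1/q$, and any two of them are independent or disjoint. Thus $\sum_\ell(|P\cap\ell|-|P|/q)^2\le q|P|\le q^3$, and the Cauchy–Schwarz inequality gives (4).

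Put

$$U_p=\begin{pmatrix}x&y\\1&0\end{pmatrix},\qquad V_\ell=\begin{pmatrix}0&\nu\\0&-\mu\end{pmatrix}.$$

The matrix $U_p-V_\ell$ is nonzero and has determinant $\mu x+\nu-y$. Its rank is therefore one if $p\in\ell$, and two otherwise.

Let $K=\mathbb F_{q^2}$. For every $\alpha=(w,z)\in K^2\times K^2$, point $p$ and line $\ell$, put into $R$ the row

$$r(\alpha,p,\ell)=\big(\alpha,\ (p,z+U_pw),\ \alpha,\ (\ell,z+V_\ell w)\big).$$

These are $q^{12}$ distinct rows. Given $\alpha$, the values of $b$ and $d$ vary separately, so $\tau$ holds.

Fixing $b=(p,u)$ and $d=(\ell,v)$ amounts to the equations $(U_p-V_\ell)w=u-v$ and $z=u-U_pw$. They have one solution if $p\notin\ell$, and either $0$ or $q^2$ solutions if $p\in\ell$. Let $H$ be the set of the $q^{11}$ rows with $p\in\ell$. Then $R\setminus H$ satisfies $\sigma$, and $H$ consists of $q^9$ sections with $q^2$ rows each.

Let $T$ satisfy $\sigma$ and $\tau$, and write $\eta=|T\cap R|/|R|$ and $\kappa=|T|/|R|$. To prove (3), we may assume $\eta\ge q^{-1/2}$. By $\tau$, for each $\alpha$ the set $\{(p,\ell):r(\alpha,p,\ell)\in T\}$ is a product. Summing (4) over the $q^8$ values of $\alpha$ gives

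$$|T\cap H|\ge(\eta-q^{-1/2})q^{11}.$$

Suppose that $T$ retains $n_j$ rows of the $j$th section of $H$. These have distinct values of $a$ and distinct values of $c$. By $\sigma$, the corresponding section of $T$ has at least $n_j^2$ rows. Hence

$$|T|\ge\sum_jn_j^2\ge|T\cap H|^2/q^9\ge(\eta-q^{-1/2})^2\,q\,|R|,$$

which is (3). Finally,

$$\frac{|R\triangle T|}{|R|}=1+\kappa-2\eta\ge1-\frac2{\sqrt q}+\kappa-2\sqrt{\frac\kappa q}\ge1-\frac2{\sqrt q}-\frac1q\ge1-\frac3{\sqrt q}.\qquad\square$$

## 5. The dichotomy for Bayesian networks

The next lemma makes all non-full statements true at almost no change in the relevant costs. It explains why we concentrate on the full ones.

**Lemma 2.** *For every nonempty table $R$ and every $\theta>0$, there is a table $R^*$ over the same attributes with the following properties.*

1. *It satisfies every non-full statement.*
2. *If a full statement holds in $R$ after deleting a fraction $\varepsilon$ of the rows, it holds in $R^*$ after deleting a fraction at most $\varepsilon+\theta$.*
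3. *For every set $\Sigma$ of full statements, $\delta(R^*,\Sigma)\ge\delta(R,\Sigma)-2\theta$.*

**Proof.** Let $V$ be the set of values in $R$. For $j\in[s]^A$, let $r^j$ be the row whose value at each attribute $a$ is $(r[a],j[a])$. Put $R'=\{r^j:r\in R,\ j\in[s]^A\}$.

Identify $V\times[s]$ with a cyclic group, and let $E$ be the set of rows whose values sum to zero. Since $|E|=(|V|s)^{n-1}$ and $|R'|=|R|s^n$, we can choose $s$ with $|E|\le\theta|R'|$. Set $R^*=R'\cup E$.

The projection of $E$ onto any proper subset $X$ of $A$ is all of $(V\times[s])^X$. This proves property 1. For property 2, delete $E\setminus R'$ and all copies of the rows deleted from $R$.

For property 3, let $T$ satisfy $\Sigma$. As the statements are full, each table $\{r:r^j\in T\}$ satisfies $\Sigma$ too. Summing over $j$ gives $|R'\triangle T|\ge\delta(R,\Sigma)|R'|$. Therefore

$$\delta(R^*,\Sigma)\ge\frac{\delta(R,\Sigma)-\theta}{1+\theta}\ge\delta(R,\Sigma)-2\theta.\qquad\square$$

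**Theorem 4.** *Let $D$ be a DAG on $n$ attributes, with moral graph $G$.*

*(i) If $G$ is chordal, then every nonempty table $R$ satisfies*

$$\Delta(R,\mathcal F(D))\le2(n-1)\max_{\varphi\in\mathcal F(D)}\Delta(R,\varphi).$$

*(ii) If $G$ is not chordal, there are arbitrarily large tables $R$ in which each member of $\mathcal F(D)$ holds after deleting at most one row, but $\delta(R,\mathcal F(D))>1/31$. Thus (1) is sharp up to an absolute constant.*

*(iii) If $G$ is not chordal, then for every $\varepsilon>0$ there is a table $R$ in which each member of $\mathcal I(D)$ holds after deleting at most a fraction $\varepsilon$ of the rows, but*

$$\delta(R,\mathcal I(D))\ge\delta(R,\mathcal F(D))\ge1-\varepsilon.$$

**Proof.** Part (i) follows from Theorem 1.

For the other parts, choose a chordless cycle of length at least four. Name three consecutive vertices $a,b,c$, and let $J$ be the path formed by its remaining vertices. Extend a row $r$ over $a,b,c,d$ to a row $\hat r$ over $A$ by giving all attributes in $J$ the value $r[d]$ and all attributes off the cycle the value $0$. Write $\hat R=\{\hat r:r\in R\}$.

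We claim that, on such extended tables, each $(X;Y|Z)\in\mathcal F(D)$ either always holds or is equivalent to $\sigma$ or to $\tau$.

- Suppose that $J$ meets $Z$. Then $Z$ determines all attributes other than $a,b,c$. The statement is trivial unless both $X$ and $Y$ meet $\{a,b,c\}$. In that case $a$ and $c$ lie on opposite sides and $b\in Z$, which gives $\sigma$.
- Suppose that $J$ misses $Z$. Being connected, $J$ lies on one side, say in $X$. Then $Y$ contains no vertex of the cycle except possibly $b$. If $b\notin Y$, the statement is trivial. If $b\in Y$, then $a,c\in Z$, which gives $\tau$.

So separate repairs of $R$ by deletion carry over to $\hat R$.

Conversely, let $T$ satisfy $\mathcal F(D)$. Since the cycle is chordless, $\mathcal F(D)$ contains the full statement with sides $\{a\},\{c\}$ and the one with sides $\{b\},J$. Hence $T_0=\{r:\hat r\in T\}$ satisfies $\sigma$ and $\tau$. As $|R\triangle T_0|\le|\hat R\triangle T|$, we get

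$$\delta(\hat R,\mathcal F(D))\ge\delta(R,\{\sigma,\tau\}).$$

Extending the tables of Theorem 2 proves (ii). For (iii), extend a table of Theorem 3 with $3/\sqrt q\le\varepsilon/2$, and apply Lemma 2 with $\theta=\varepsilon/4$. □

## 6. Limits of the positive result

Theorem 1 takes its premises from a join tree. A Bayesian network is usually specified instead by its *recursive basis*, which says that each attribute is independent of its other predecessors given its parents. For repair-based degrees, that basis is not sufficient.

**Proposition 2.** *Consider the DAG without arrows on the ordered attributes $x,y,w$. For every $\varepsilon>0$, there is a table in which the basis statement $(y;x|\emptyset)$ holds, the basis statement $(w;xy|\emptyset)$ has degree $\delta\le\varepsilon$, and the d-separated statement $(x;yw|\emptyset)$ has degree $\delta\ge1-\varepsilon$.*

**Proof.** The table $R=\{(i,i,0):i\in[k]\}$ satisfies $(w;xy|\emptyset)$. A table that satisfies $(x;yw|\emptyset)$ and retains $p$ rows of $R$ has at least $p^2$ rows. Its distance from $R$ is thus at least $(k-p)+(p^2-p)\ge k-1$. Apply Lemma 2 with large $k$ and small $\theta$. □

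The only non-full statement here holds exactly. Measuring non-full statements on projections of the table would therefore not help.

Theorem 1 also needs both kinds of change, even for the chain $x_1\to x_2\to x_3\to x_4$. Its join tree gives $\sigma_1=(x_1;x_3x_4|x_2)$ and $\sigma_2=(x_1x_2;x_4|x_3)$.

**Proposition 3.** *Let $k\ge2$.*

1. *There is a table in which each of $\sigma_1,\sigma_2$ holds after deleting at most a fraction $1/k$ of the rows, but every subtable satisfying both omits at least a third of the rows.*
2. *There is a table $R$ in which each of $\sigma_1,\sigma_2$ holds after inserting at most $|R|/k$ rows, but every supertable satisfying both has at least $k|R|/2$ rows.*

**Proof.** Let $T$ satisfy both statements. Write $P_y$ for the set of values of $x_1$ occurring with $x_2=y$, and $Q_z$ for the set of values of $x_4$ occurring with $x_3=z$. Every nonempty section of $T$ at $(x_2,x_3)=(y,z)$ equals $P_y\times Q_z$.

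For part 1, take $R=\{(u,y,z,w)\in[k]^4:(u,w)\ne(z,y)\}$. Deleting the rows with $w=y$ repairs $\sigma_1$, and deleting those with $u=z$ repairs $\sigma_2$. Each deletion removes a fraction $1/(k+1)$. If $T\subseteq R$ and $(y,z)$ occurs in $T$, then $z\notin P_y$ or $y\notin Q_z$. Hence

$$|T|\le k\sum_y|P_y|(k-|P_y|)+k\sum_z|Q_z|(k-|Q_z|)\le k^4/2\le\tfrac23|R|.$$

For part 2, let $R$ consist of the rows $(u,y,y,w)$ and $(1,y,z,1)$, where $u,w\in[k^2]$ and $y,z\in[k]$. Then $k^5\le|R|\le2k^5$. Adding all rows $(u,y,z,1)$ repairs $\sigma_1$, and adding all rows $(1,y,z,w)$ repairs $\sigma_2$. Each takes at most $k^4$ insertions. If $T\supseteq R$, then all pairs $(y,z)\in[k]^2$ occur, and $P_y,Q_z\supseteq[k^2]$. So $|T|\ge k^6$. □

## 7. Conclusions

For perfect DAGs, approximate reasoning with *d*-separation extends to repair-based degrees once the premises are taken from a join tree. The best universal factor lies between $1/\ln2$ and $2$, and its exact value remains open. If the moral graph is not chordal, a DAG may describe a table almost correctly in every single statement and still be almost maximally far from describing it as a whole.

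The dichotomy is complete for full statements. For $\mathcal I(D)$, chordality of the moral graph is necessary but not sufficient. To see this, let $x,y,w$ be non-adjacent parents of $z$, and take $R=\{(i,i,i,j):i\in[k],\ j\in[k^{3/2}]\}$ for a square $k$. Each *d*-separated statement holds after at most $k^2=o(|R|)$ insertions. A table satisfying all of them has a product as its projection onto $x,y,w$. If this product contains $p$ of the triples $(i,i,i)$, the distance from $R$ is at least $(k-p)k^{3/2}+p^3-p$, which is at least $|R|/2$ for large $k$. Classifying the non-perfect DAGs for which cheap separate repairs of $\mathcal I(D)$ guarantee a cheap common one remains open.
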